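# The Price of Recoverable Robustness in Cardinality Constrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

In recoverable robust submodular maximization with commitment, one selects $k$ elements, an adversary deletes up to $w$ elements of the ground set, and each selected element that is lost may be replaced. A selection that is optimal in the absence of deletions can be almost worthless in this game. We ask how much nominal value has to be given up to make it robust, and show that the answer is a square-root law.

Let $V$ be the value of the game. For $w=o(k)$, giving up $\lambda^2V$ of the nominal optimum secures a robust value of $(2\lambda-\lambda^2)V$, and in general no more. For deterministic polynomial-time algorithms and $\lambda\le\frac12$, the exact answer is $(2\lambda-2\lambda^2)V$. For arbitrary $w$, our algorithm secures $(2\lambda-3\lambda^2)V$ without knowing $w$. These bounds hold up to vanishing errors. For $w=o(k)$, we also determine all pairs of approximation factors that a single selection can guarantee for the nominal and the robust problem. The best common factor is $\frac{\sqrt{17}-1}{4}=0.780\ldots$.

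Keywords: *Recoverable robust optimization, submodular maximization, price of robustness, bicriteria approximation.*

## 1. Introduction.

Many selection tasks, such as placing sensors or summarizing data, amount to maximizing a submodular function under a cardinality constraint. The greedy algorithm solves this problem within a factor of $1-e^{-1}$ (Nemhauser et al. 1978).

**Definition 1.** *Throughout, $I$ is a finite set and $f\colon2^I\to\mathbb R_{\ge0}$ is a normalized, monotone increasing, submodular function, given by a value oracle. We write $f(Y|X):=f(X\cup Y)-f(X)$, $X+e:=X\cup\{e\}$ and $X-e:=X\setminus\{e\}$. For $1\le k\le|I|$, the* SMC-*instance $(I,f,k)$ asks for the **nominal optimum***
$$M:=\max\{f(S)\colon S\subseteq I,\ |S|\le k\}.$$

To model elements that may fail after they have been selected, Münch et al. (2025) introduced the *recoverable robust* version of SMC *with commitment*, called RSMC.

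**Definition 2.** *An* RSMC-*instance $(I,f,k,w)$ consists of an* SMC-*instance and an integer $1\le w\le k$. An **initial solution** is a set $S\subseteq I$ with $|S|\le k$, and a **deletion set** is a set $D\subseteq I$ with $|D|\le w$. A **second-stage solution** for $S$ and $D$ is a set $R\subseteq I\setminus(S\cup D)$ with $|R|\le|S\cap D|$. The **nominal value** of $S$ is $f(S)$, and its **robust value** is*
$$\operatorname{rob}(S):=\min_D\max_R f((S\setminus D)\cup R).$$
*The **robust optimum** is $V:=\max_S\operatorname{rob}(S)$.*

We assume $V>0$. Since $D$ may be empty, we have $\operatorname{rob}(S)\le f(S)$ and $V\le M$. Moreover, every deletion set $D$ satisfies
$$V\le V_D:=\max\{f(O)\colon O\subseteq I\setminus D,\ |O|\le k\}.$$

Münch et al. (2025) describe two extremes in the relation between the two values. If $f$ is $\mathrm M^\natural$-concave, every nominally optimal set has robust value $V$ (their Theorem 2). For a coverage function, however, a nominally optimal set can have robust value $O(V/k)$ (their Example 1). Their approximation guarantees concern only the robust value. Yet deletions may never occur, and $M$ may be far larger than $V$, so a planner will rarely be willing to disregard the nominal value. This leads to the question of this paper:

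*How much robust value can be obtained for a given loss of nominal value?*

### 1.1. Results.

One might expect a linear exchange rate, obtained by reserving an $\varepsilon$-fraction of the $k$ positions for robustness. We show that an $\varepsilon$-fraction of the nominal value buys about a $2\sqrt\varepsilon$-fraction of the robust optimum.

The table lists the fraction of $V$ that can be guaranteed for a nominal loss of $\lambda^2V$, up to errors that vanish as $k\to\infty$. In the first two rows, the algorithm receives a nominal solution, and the loss is measured against it.

| Deletions | Initial solution | Guaranteed fraction of $V$ | Reference |
|---|---|---|---|
| any $w$ | deterministic, polynomial time | between $2\lambda-3\lambda^2$ and $2\lambda-\lambda^2$, for $\lambda<1$ | Theorems 1, 3 |
| $w=o(k)$ | deterministic, polynomial time | exactly $2\lambda-2\lambda^2$, for $\lambda\le\frac12$ | Theorems 1, 2 |
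| $w=o(k)$ | unrestricted | exactly $2\lambda-\lambda^2$, for $\lambda<1$ | Theorem 3 |

For example, a set that keeps 99% of the value of the greedy solution and has approximation factor $0.14-\frac2k$ for RSMC can be computed in polynomial time for every $w$. The previous curvature-independent factor for more than one deletion is $0.108$. It requires $w=O(k/\log^2k)$ and comes without a nominal guarantee (Münch et al. 2025, Theorem 5).

Finally, for $w=o(k)$, Theorem 4 gives in closed form all pairs $(\alpha,\rho)$ for which some initial solution always has nominal value about $\alpha M$ and robust value about $\rho V$. The boundary passes through $(1,0)$, $(\frac45,\frac34)$ and $(\frac12,1)$, and it meets the diagonal at $\frac{\sqrt{17}-1}4$.

### 1.2. Related work.

The nominal loss caused by robustness was studied for linear programs by Bertsimas and Sim (2004) as the *price of robustness*. Maximizing robustness subject to a bound on this loss is the *light robustness* approach of Fischetti and Monaci (2009). The commitment model is due to Hommelsheim et al. (2023). They prove for linear objectives that matroids are exactly the independence systems in which nominal optima are always robust optima. Their result and the two extremes of Münch et al. (2025) are the closest predecessors of this work. We know of no earlier quantitative trade-off for RSMC.

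The problem without a second stage goes back to Krause et al. (2008). Orlin et al. (2018) and Bogunovic et al. (2017) approximate its robust optimum by combining a protective part with a greedy part. Our algorithm shares this two-part structure, but builds both parts differently and adapts their sizes to the permitted loss. Algorithms for several submodular objectives (Chekuri et al. 2010; Orlin et al. 2018) approximate a vector of target values that is assumed to be feasible. Here, the question is which targets are feasible, and $\operatorname{rob}$ is not submodular.

The condition in Definition 3 below is modeled on the matroids induced by submodular functions (Edmonds 1970). The proof of Theorem 2 combines a hidden random set, in the tradition of Nemhauser and Wolsey (1978), with the "perfect alignment" example of Dütting et al. (2024). Those authors also use random subsampling to protect a solution against elements that are added later.

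### 1.3. Brief outline.

Section 2 constructs sets that lose value slowly under deletions. Section 3 presents the algorithm and its guarantees. Section 4 determines the exact trade-off for few deletions. One calculation and the upper bound for deterministic algorithms are given in the Appendix.

## 2. Sets all of whose subsets are valuable.

Both of our constructions rest on the following notion.

**Definition 3.** *Let $U\subseteq I$ and $\tau\ge0$. A set $H\subseteq U$ is a **$\tau$-base** of $U$ if*

1. *$f(T)\ge\tau|T|$ for all $T\subseteq H$, and*
2. *for each $e\in U\setminus H$, there is $T_e\subseteq H$ with $f(T_e+e)\le\tau(|T_e|+1)$.*

Every inclusion-wise maximal subset of $U$ with the first property is a $\tau$-base. Even after deletions, a $\tau$-base limits what the other elements can contribute.

**Lemma 1.** *Let $H$ be a $\tau$-base of $U$, let $K\subseteq H$, and let $X\subseteq U\setminus H$. Then,*
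$$f(X|K)\le\tau(|X|+|H\setminus K|).$$

*Proof.* The function $\sigma(T):=f(T)-\tau|T|$ is submodular, and it is nonnegative on subsets of $H$. Let $X=\{e_1,\dots,e_m\}$, $W_0:=K$ and $W_i:=W_{i-1}\cup(T_{e_i}+e_i)$. Since $W_{i-1}\cap(T_{e_i}+e_i)\subseteq H$, we have
$$\sigma(W_i)\le\sigma(W_{i-1})+\sigma(T_{e_i}+e_i)-\sigma\big(W_{i-1}\cap(T_{e_i}+e_i)\big)\le\sigma(W_{i-1}).$$
Hence, $f(K\cup X)\le f(W_m)\le f(K)+\tau|W_m\setminus K|$. The claim follows from $W_m\subseteq H\cup X$. □

We need bases of every cardinality up to $k$.

**Definition 4.** *For $e\notin H$, let $\operatorname{dens}(e|H):=\min_{T\subseteq H}\frac{f(T+e)}{|T|+1}$. Set $H^0:=\emptyset$. For $j=1,\dots,k$, let $h_j$ maximize $\operatorname{dens}(e|H^{j-1})$ over $e\in I\setminus H^{j-1}$, let $\tau_j$ be this maximum, and set $H^j:=H^{j-1}+h_j$. Set $\tau_0:=\tau_1$. We call $h_1,\dots,h_k$ the **reserve order**.*

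**Lemma 2.** *For $0\le j\le k$, the set $H^j$ is a $\tau_j$-base of $I$. The reserve order can be computed in polynomial time.*

*Proof.* Enlarging $H$ cannot increase $\operatorname{dens}(e|H)$. Therefore, $\tau_0\ge\dots\ge\tau_k$, and $\operatorname{dens}(e|H^j)\le\tau_j$ for all $e\notin H^j$. This gives the second property. If $T\subseteq H^j$ is nonempty with last element $h_i$, then $f(T)\ge\tau_i|T|\ge\tau_j|T|$, which is the first property.

We compute $\operatorname{dens}(e|H)$ by the method of Dinkelbach (1967). Start with $t=f(e)$ and minimize the submodular function $T\mapsto f(T+e)-t(|T|+1)$ over $T\subseteq H$, which takes polynomial time (Schrijver 2000). If the minimum is zero, return $t$. Otherwise, lower $t$ to the ratio of the minimizer and repeat. Comparing two consecutive minimizers at both values of $t$ shows that their cardinality strictly decreases as long as the minimum is negative. Thus, at most $|H|+2$ rounds are needed. □

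## 3. Trading nominal for robust value in polynomial time.

Suppose that a set $N$ with $|N|=k$ is given and that we may lose $\Delta$ of its value. Algorithm 1 replaces elements of $N$ that contribute little by elements of the reserve order. If many replacements are affordable, the reserve elements make the solution robust. If few are affordable, every remaining element of $N$ contributes much, and these elements make it robust.

**Algorithm 1:**

**Input:** An RSMC-instance $(I,f,k,w)$, a set $N\subseteq I$ with $|N|=k$, and $\Delta>0$.
**Output:** Initial solution $S$ and second-stage solution $R$.

*Phase 1: Initial solution*

1. Compute the reserve order, and set $S\leftarrow N$, $j\leftarrow0$.
2. If $j=k$, go to Line 8.
3. If $h_{j+1}\in S$, set $j\leftarrow j+1$ and go to Line 2.
4. Choose $e\in S\setminus H^j$ minimizing $f(e|S-e)$.
5. If $f(e|S-e)\ge\frac\Delta{j+2}$, go to Line 8.
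6. If $f(S-e)\ge f(N)-\Delta$, set $S\leftarrow S-e+h_{j+1}$, $j\leftarrow j+1$, and go to Line 2.
7. Choose $e'\in N$ maximizing $f(e'|S-e)$, set $S\leftarrow S-e+e'$, and go to Line 2.

*Phase 2: Second-stage solution for a deletion set $D$*

8. Set $R\leftarrow\emptyset$.
9. While $|R|<|S\cap D|$ and $I\ne S\cup D\cup R$, add to $R$ an element $e\in I\setminus(S\cup D\cup R)$ maximizing $f(e|(S\setminus D)\cup R)$.
10. Return $S$, $R$.

The algorithm never uses $w$, and its guarantee holds for each $D$ separately.

**Theorem 1.** *Algorithm 1 runs in polynomial time, and $f(S)\ge f(N)-\Delta$. Let $D\subseteq I$, let $0<v\le V_D$, and let $\lambda\ge0$ satisfy $\lambda^2v\le\Delta$. Then,*
$$f(S\setminus D)\ge\Big(2\lambda-2\lambda^2-\frac{|S\cap D|+2}k\Big)v,\tag{1}$$
$$f((S\setminus D)\cup R)\ge\Big(2\lambda\sqrt{1+2\lambda^2}-3\lambda^2-\frac2k\Big)v.\tag{2}$$
*In particular, $v=V$ is admissible for every deletion set $D$.*

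We first record what Phase 1 achieves.

**Lemma 3.** *Phase 1 ends after $O(k^2)$ iterations. At its end, $|S|=k$, $H^j\subseteq S$, $f(S)\ge f(N)-\Delta$, and $f(e|S-e)\ge\frac\Delta{j+2}$ for all $e\in S\setminus H^j$.*

*Proof.* We show that $|S|=k$, $H^j\subseteq S\subseteq H^j\cup N$ and $f(S)\ge f(N)-\Delta$ hold throughout. Lines 3 and 6 preserve these properties.

In Line 7, we have $f(N|S-e)\ge f(N)-f(S-e)>\Delta$. The set $S-e$ contains at least $k-j-1$ elements of $N$, so submodularity gives $f(e'|S-e)>\frac\Delta{j+1}$. On the other hand, $f(e|S-e)<\frac\Delta{j+2}$. Thus, $e'\notin S$, and the exchange raises $f(S)$ by more than $\frac\Delta{(j+1)(j+2)}$. In particular, it preserves the three properties.

Line 7 is reached only if $f(S)<f(N)-\Delta+\frac\Delta{j+2}$, so it is executed at most $j+1$ times for each $j$. The last claim is the stopping rule in Lines 2 and 5. □

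*Proof of Theorem 1.* By Lemmas 2 and 3, only (1) and (2) remain to be shown. Scale $f$ and $\Delta$ such that $v=1$. For the final value of $j$, let $H:=H^j$, $\tau:=\tau_j$ and $\theta:=\frac\Delta{j+2}\ge\frac{\lambda^2}{j+2}$. Let $d_1:=|H\cap D|$, $d_2:=|(S\setminus H)\cap D|$ and $d:=d_1+d_2$.

Lemma 3 and submodularity imply
$$f(S\setminus D)\ge f(H\setminus D)+\theta(k-j-d_2).\tag{3}$$
Let $O\subseteq I\setminus D$ attain $V_D$. Definition 3 and Lemma 1, applied to $K=H\setminus D$ and $X=O\setminus H$, give
$$f(H\setminus D)\ge\tau(j-d_1)\qquad\text{and}\qquad1\le f(H\setminus D)+\tau(k+d_1).\tag{4}$$

**Bound 1:** Eliminating $\tau$ from (4) yields $f(H\setminus D)\ge\frac{j-d_1}{k+j}$. With (3), we obtain
$$f(S\setminus D)+\frac dk\ge\frac j{k+j}+(k-j)\min\Big\{\theta,\frac1k\Big\}.$$
If $\theta\ge\frac1k$, the right-hand side is at least $\frac k{k+j}\ge\frac12\ge2\lambda-2\lambda^2$. Otherwise, let $x:=\frac{j+2}{k+j+4}$. Since $\frac j{k+j}\ge x-\frac2k$ and $\frac{k-j}{j+2}=\frac1x-2$, the right-hand side is at least
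$$x+\frac{\lambda^2}x-2\lambda^2-\frac2k\ge2\lambda-2\lambda^2-\frac2k.$$
This proves (1).

**Bound 2:** Let $r:=f((S\setminus D)\cup R)$. We may assume $r<1$, because the inequality of arithmetic and geometric means gives
$$2\lambda\sqrt{1+2\lambda^2}-3\lambda^2\le\tfrac12.\tag{5}$$
Let $u:=\frac{1-r}k$. At every moment of Phase 2, the marginal gain of $O$ is at least $1-r$, so some available element of $O$ has marginal gain at least $u$. Hence, Line 9 adds $d$ elements, and $r\ge f(S\setminus D)+du$. By (4),
$$(k+d)u\le1-f(S\setminus D)\le\tau(k+d),$$
and therefore $\tau\ge u$. Now, (3) and (4) give
$$r\ge\tau(j-d_1)+\theta(k-j-d_2)+du\ge ju+(k-j)\min\{\theta,u\}.\tag{6}$$
If $\theta\ge u$, then $r\ge ku=1-r$, and (2) follows from (5).

Otherwise, let $\delta:=\frac{j+2}{k+2}$. Then, $\frac jk\ge\delta-\frac2k$ and $\frac{k-j}{j+2}=\frac1\delta-1$, so (6) implies
$$r':=r+\frac2k\ge\delta(1-r)+\frac{\lambda^2}\delta-\lambda^2\ge2\lambda\sqrt{1-r}-\lambda^2.$$
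If $r'\ge1$, we are done by (5). If not, $s:=\sqrt{1-r'}$ satisfies $1-s^2\ge2\lambda s-\lambda^2$, that is, $s\le\sqrt{1+2\lambda^2}-\lambda$. Substituting this into $r'=1-s^2$ proves (2). □

Since $V\le M$, Theorem 1 has the following multiplicative form.

**Corollary 1.** *If $f(N)\ge\beta M$ and $\Delta=\varepsilon f(N)$, then Algorithm 1 returns an initial solution with $f(S)\ge(1-\varepsilon)f(N)$ and has an approximation factor of at least $2\sqrt{\beta\varepsilon}-3\beta\varepsilon-\frac2k$ for* RSMC.

The numerical example in Section 1.1 is the case $\beta=1-e^{-1}$, $\varepsilon=0.01$. If the nominal constraint is switched off by taking $\Delta=2f(I)$, then $j=k$ or $\theta\ge u$ in (6), and thus $r\ge\frac12$. As a byproduct, this gives a constant factor for all $w$, which Münch et al. (2025) had left open.

For $w=o(k)$, Inequality (1) guarantees $2\lambda-2\lambda^2-o(1)$ without using the second stage. No deterministic algorithm does better, even if it receives a nominally optimal set and its second stage is optimal. The proof is in Appendix B.

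**Theorem 2.** *Let $0<\lambda\le\frac12$ and $\eta,\gamma>0$. Let $\mathcal A$ be a deterministic algorithm that receives an* RSMC-*instance, an initial solution $N$ with $f(N)=M$, and $\Delta>0$. Suppose that $\mathcal A$ makes a number of value queries polynomial in $|I|$ and always returns an initial solution $S$ with $f(S)\ge M-\Delta$. Then, there is an input with $w\le\gamma k$ and $\Delta\ge\lambda^2V$ on which*
$$\operatorname{rob}(S)\le(2\lambda-2\lambda^2+\eta)V.$$

## 4. The exact trade-off for few deletions.

We now drop the restriction on the running time. The result is that the square roots of the nominal loss and the robust loss add up to $\sqrt V$ in the worst case.

**Theorem 3.** *Let $0<\lambda<1$. For every $\eta>0$, there is $\gamma>0$ such that every* RSMC-*instance with $w\le\gamma k$ has an initial solution $S$ with*
$$M-f(S)\le(\lambda^2+\eta)V\qquad\text{and}\qquad V-\operatorname{rob}(S)\le((1-\lambda)^2+\eta)V.$$
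*Conversely, for all $1\le w\le k$, there is an instance with a weighted coverage function in which every initial solution $S$ satisfies*
$$M-f(S)\ge\big(\lambda^2-\tfrac1k\big)V\qquad\text{or}\qquad V-\operatorname{rob}(S)\ge\big((1-\lambda)^2-\tfrac1k\big)V.$$

We prove both directions in a finer form, which also yields the multiplicative trade-off.

**Definition 5.** *For fixed $0<\rho<1$ and $0\le c\le\rho$, let*
$$\ell(c):=\frac{c(\rho-c)}{1-c}\qquad\text{and}\qquad\mu(c):=\max\{1+\ell(c),\ \rho+c\}.$$

Since $(1-c)(1+\ell(c)-\rho-c)=(1-\rho)(1-2c)$, the first term attains this maximum for $c\le\frac12$, and the second for $c\ge\frac12$.

### 4.1. Merging a nominal and a robust optimum.

**Lemma 4.** *For every $0<\eta\le1$, there is $\gamma>0$ with the following property. For every* RSMC-*instance with $w\le\gamma k$ and every $0<\rho<1$, there are $c\in[0,\rho]$ and an initial solution $S$ with*
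$$M\ge(\rho+c)V,\qquad f(S)\ge M-(\ell(c)+\eta)V,\qquad\operatorname{rob}(S)\ge(\rho-\eta)V.$$

The proof keeps a small $\tau$-base of the union of a nominal and a robust optimum, and samples the remaining elements. One sample has to work for all deletion sets, whose number is not bounded in terms of $k$ and $w$. We therefore show that a short list of second-stage solutions suffices. Three known results are needed.

**Proposition 1.** *(Feige et al. 2011, Lemma 2.2) Let $g$ be submodular, and let $A'$ contain each element of $A$ independently with probability $p$. Then, $\mathbb E\,g(A')\ge(1-p)g(\emptyset)+p\,g(A)$.*

**Proposition 2.** *(Bollobás 1965) Let $R_1,\dots,R_m,D_1,\dots,D_m$ be sets of cardinality at most $w$ such that $R_i\cap D_j=\emptyset$ if and only if $i=j$. Then, $m\le\binom{2w}w$.*

**Proposition 3.** *(McDiarmid 1989) Let $g$ be a function of at most $n$ independent random variables that changes by at most $b$ when one variable is changed. For $t>0$, each of the events $g\le\mathbb Eg-t$ and $g\ge\mathbb Eg+t$ has probability at most $\exp(-2t^2/(nb^2))$.*

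*Proof of Lemma 4.* Scale $f$ such that $V=1$. Replacing $f$ by $\min\{f,M\}$ preserves submodularity and the values of all sets of cardinality at most $k$. Hence, we may assume $f\le M$. Let $N$ and $P$ be initial solutions with $|N|=k$, $f(N)=M$ and $\operatorname{rob}(P)=1$.

Let $\xi:=\eta/6$, and choose $0<\gamma\le\xi^2$ with $\gamma\ln(12e/\gamma)<\xi^4$. Let $\tau:=\frac1{\xi k}$, so that $\tau w\le\xi$. Let $H$ be a $\tau$-base of $U:=N\cup P$, and let $t:=w+\lceil\xi k\rceil\le2\xi k$. In the first two cases below, we take $c=0$.

**Case 1:** Assume $|H|\ge t$, and choose $H'\subseteq H$ with $|H'|=t$. Every initial solution containing $H'$ has robust value at least $\tau(t-w)\ge1$.

Order $N$ greedily, with marginal gains $g_1\ge\dots\ge g_k$. If $(k-t-w)g_{k-t}\ge1$, then submodularity gives $f(N\setminus D)\ge1$ for every deletion set $D$, and we take $S=N$. Otherwise, let $S$ consist of $H'$ and the first $k-t$ elements of $N$. Then,
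$$f(S)\ge M-tg_{k-t}\ge M-\frac t{k-t-w}\ge M-4\xi.$$

**Case 2:** Assume $M-f(H)\ge\rho$. By Lemma 1, $f(e|H)\le\tau$ for all $e\in U$. Thus, every deletion set $D$ satisfies
$$f(N\setminus D)\ge f(N\setminus D|H)\ge f(N|H)-\tau w\ge\rho-\xi,$$
and we take $S=N$.

**Case 3:** Assume $|H|<t$ and $M-f(H)<\rho$. We proceed in four steps.

*Step 1: The sampling rate.* For $\delta\in[0,1]$, let $P'$ contain each element of $P\setminus H$ independently with probability $\delta$, and let
$$c(\delta):=M-\mathbb Ef(H\cup P')\ge0.$$
The continuous function $\delta+(1-\delta)c(\delta)$ is smaller than $\rho$ at $\delta=0$ and equals $1$ at $\delta=1$. Fix $\delta\in(0,1)$ at which it equals $\rho$, and set $c:=c(\delta)$. Then, $c\in[0,\rho)$ and
$$\delta+(1-\delta)c=\rho,\qquad\delta=\frac{\rho-c}{1-c},\qquad\delta c=\ell(c).\tag{7}$$
Proposition 1, $f(H)>M-\rho$ and $f(P)\ge1$ give $c\le(1-\delta)\rho+\delta(M-1)$. Hence, $\delta(M-1-\rho)\ge c-\rho=-\delta(1-c)$, that is, $M\ge\rho+c$.

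Independently of $P'$, let $N'$ contain each element of $N\setminus H$ independently with probability $1-\delta$. Obtain $Y$ from $P'\cup N'$ by keeping each element independently with probability $1-3\xi$. The at most $2k$ elements of $U\setminus H$ belong to $Y$ independently of each other, and $\mathbb E|Y|\le(1-3\xi)k$. We will take $S:=H\cup Y$ for a suitable outcome of $Y$.

*Step 2: A short list of second-stage solutions.* For $Z\subseteq H$ with $|Z|\le w$, call $R\subseteq I$ a *$Z$-repair* if
$$|R|\le|Z|\qquad\text{and}\qquad f((H\setminus Z)\cup R\cup(P\setminus H))\ge1.$$
Every deletion set $D$ with $D\cap H=Z$ is disjoint from some $Z$-repair. To see this, let $R$ be an optimal second-stage solution for $P$ and the deletion set $D':=D\setminus(P\setminus H)$. It avoids $P\cup D'\supseteq D$, and $|R|\le|P\cap D'|\le|Z|$. Since $P\setminus D'\subseteq(H\setminus Z)\cup(P\setminus H)$ and $\operatorname{rob}(P)=1$, it is a $Z$-repair.

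Let $\mathcal R_Z$ be an inclusion-wise minimal family of $Z$-repairs such that every deletion set $D$ with $D\cap H=Z$ is disjoint from one of its members. By minimality, each member has a deletion set that avoids it and meets all other members. Proposition 2 gives $|\mathcal R_Z|\le4^w$. There are at most $(ek/w)^w$ choices of $Z$. Therefore, the family
$$\mathcal X:=\{(H\setminus Z)\cup R\colon Z\subseteq H,\ |Z|\le w,\ R\in\mathcal R_Z\}$$
has at most $(4ek/w)^w$ members.

*Step 3: Expected values.* We apply Proposition 1 to $N'$ for fixed $P'$, and then average over $P'$. This gives
$$\mathbb Ef(H\cup P'\cup N')\ge\delta(M-c)+(1-\delta)M=M-\ell(c).$$
By Proposition 1 again, passing from $P'\cup N'$ to $Y$ loses at most $3\xi(M-f(H))\le3\xi$ in expectation. Thus,
$$\mathbb Ef(H\cup Y)\ge M-\ell(c)-3\xi.\tag{8}$$

Now, let $X\in\mathcal X$. For fixed $P'$, submodularity implies
$$f(N\setminus H|X\cup P')\ge f(N\setminus H|X\cup H\cup P')\ge M-f(H\cup P')-f(X).$$
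Since $f(X\cup(P\setminus H))\ge1$, Proposition 1 gives $\mathbb Ef(X\cup P')\ge\delta+(1-\delta)f(X)$. When we combine these bounds, the term $f(X)$ cancels:
$$\begin{aligned}\mathbb Ef(X\cup P'\cup N')&\ge\mathbb Ef(X\cup P')+(1-\delta)\,\mathbb Ef(N\setminus H|X\cup P')\\&\ge\delta+(1-\delta)f(X)+(1-\delta)(c-f(X))\underset{(7)}=\rho.\end{aligned}$$
Passing to $Y$, we obtain
$$\mathbb Ef(X\cup Y)\ge(1-3\xi)\rho\ge\rho-3\xi.\tag{9}$$

*Step 4: One outcome for all deletion sets.* For $X\in\mathcal X$ and $W\subseteq U\setminus H$, define
$$g_X(W):=\min_{T\subseteq W}\big(f(X\cup T)+\tau|W\setminus T|\big).$$
Adding an element to $W$ raises $g_X(W)$ by an amount in $[0,\tau]$. The set $X$ contains all but at most $w$ elements of $H$, so Lemma 1 gives $f(W\setminus T|X\cup T)\le\tau|W\setminus T|+\xi$. Therefore,
$$f(X\cup W)-\xi\le g_X(W)\le f(X\cup W).\tag{10}$$
By Lemma 1, adding an element to $W$ also changes $f(H\cup W)$ by at most $\tau$. Hence, by (8), (9), (10) and Proposition 3, each of the $|\mathcal X|+2$ inequalities
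$$|Y|\le(1-2\xi)k,\qquad f(H\cup Y)\ge M-\ell(c)-4\xi,\qquad g_X(Y)\ge\rho-5\xi\quad(X\in\mathcal X)$$
fails with probability at most $e^{-\xi^4k}$. By the choice of $\gamma$, we have $|\mathcal X|+2\le(12ek/w)^w<e^{\xi^4k}$. Thus, some outcome $Y$ satisfies all of them. For this outcome, $S=H\cup Y$ has at most $k$ elements and the required nominal value.

Finally, let $D$ be a deletion set and $Z:=D\cap H$. Choose $R\in\mathcal R_Z$ disjoint from $D$, and let $X:=(H\setminus Z)\cup R$. Since $|R|\le|Z|\le|S\cap D|$, the set $R\setminus S$ is a second-stage solution for $S$ and $D$. Moreover,
$$f((S\setminus D)\cup(R\setminus S))=f(X\cup(Y\setminus D))\ge g_X(Y\setminus D)\ge g_X(Y)-\tau w\ge\rho-6\xi.$$
Hence, $\operatorname{rob}(S)\ge\rho-\eta$. □

### 4.2. A matching family of instances.

Every value of $c$ in Lemma 4 is matched by an instance. As in Example 1 of Münch et al. (2025), a single element covers much of what a robust solution covers with $k$ elements.

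**Example 1.** Let $0<c<\rho<1$ and $1\le w\le k$. Set
$$\delta:=\frac{\rho-c}{1-c},\qquad\mu:=\mu(c),\qquad a:=\max\{c,1-c\},\qquad q(y):=\mu-a-(1-a)y.$$
For $c\le\frac12$, we have $q(0)=c+\delta c\le c+\delta(1-c)=\rho$. For $c\ge\frac12$, we have $q(0)=\rho$. In both cases, $q(\delta)=c$ and $q(1)=\mu-1\ge\ell(c)$.

For $i,j\in\{1,\dots,k\}$, take points $A_i$ of weight $\frac ak$, points $B_{ij}$ of weight $\frac{1-a}{k^2}$, and points $C_j$ of weight $\frac{\mu-1}k$. The ground set consists of

- one element $z$, which covers all points $A_i$;
- for each $i$, $w+1$ copies of *row* $i$, which covers $A_i,B_{i1},\dots,B_{ik}$;
- for each $j$, one *column* $j$, which covers $C_j,B_{1j},\dots,B_{kj}$.

Let $f(S)$ be the weight covered by $S$. Every element other than $z$ has value at most $\frac1k$. Taking $z$ and $k-1$ columns shows $M\ge\mu-\frac1k$.

Let $S$ be an initial solution with $yk$ distinct rows and $xk\le(1-y)k$ columns. Then,
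$$f(S-z)=y+xq(y)\le y+(1-y)q(y)=:G(y),$$
$$f(S)\le G(y)+a(1-y)=\mu-yq(y)=:F(y).$$
Both $G$ and $F$ are convex, and
$$G(0)\le\rho,\quad G(\delta)=\rho,\quad G(1)=1,\qquad F(\delta)=\mu-\ell(c),\quad F(1)=1\le\mu-\ell(c).$$

The deletion set $\{z\}$ shows $V\le\max_{[0,1]}G=1$. A set with one copy of each row has robust value $1$, since every deleted row can be replaced by a copy. Thus, $V=1$.

If $y\le\delta$, deleting $z$ leaves a value of at most $\rho$, and the second stage adds at most $\frac1k$. If $y\ge\delta$, then $F(y)\le\mu-\ell(c)$. Hence, every initial solution satisfies
$$\operatorname{rob}(S)\le\rho+\tfrac1k\qquad\text{or}\qquad f(S)\le\mu(c)-\ell(c).\tag{11}$$

*Proof of Theorem 3.* Let $\rho:=1-(1-\lambda)^2$. For $c\in[0,\rho]$, we have
$$\ell(c)=2-\rho-(1-c)-\frac{1-\rho}{1-c}\le2-\rho-2\sqrt{1-\rho}=\lambda^2,\tag{12}$$
with equality for $c=\lambda$. The first claim follows from Lemma 4. The second follows from Example 1 with $c=\lambda$, using (11) and $M\ge\mu-\frac1k$. □

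### 4.3. Simultaneous approximation of SMC and RSMC.

Theorem 3 measures both losses in units of $V$. We now measure each value against its own optimum.

**Definition 6.** *A pair $(\alpha,\rho)\in[0,1]^2$ is **attainable** if for every $\eta>0$, there is $\gamma>0$ such that every* RSMC-*instance with $w\le\gamma k$ has an initial solution $S$ with $f(S)\ge(\alpha-\eta)M$ and $\operatorname{rob}(S)\ge(\rho-\eta)V$.*

**Theorem 4.** *A pair $(\alpha,\rho)$ is attainable if and only if $\alpha\le\alpha^*(\rho)$, where*
$$\alpha^*(\rho):=\begin{cases}\dfrac1{1+(1-\sqrt{1-\rho})^2}&\text{if }0\le\rho\le\frac34,\\[3mm]\dfrac2{1+2\rho}&\text{if }\frac34\le\rho\le\frac{1+\sqrt5}4,\\[3mm]\Big(\dfrac{\sqrt2\,\rho+\sqrt{1-\rho}}{1+\rho}\Big)^2&\text{if }\frac{1+\sqrt5}4\le\rho\le1.\end{cases}$$

The formula results from the following calculation, which is carried out in Appendix A.

**Lemma 5.** *For $0<\rho<1$, we have $\alpha^*(\rho)=\min_{0\le c\le\rho}\big(1-\frac{\ell(c)}{\mu(c)}\big)$, and the minimum is attained in $(0,\rho)$.*

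*Proof of Theorem 4.* The set of attainable pairs is closed, and $\alpha^*$ is continuous. For sufficiency, we may therefore assume $0<\rho<1$. Scale $f$ such that $V=1$, and let $c$ and $S$ be given by Lemma 4. If $M\ge\mu(c)$, then
$$\frac{f(S)}M\ge1-\frac{\ell(c)}{\mu(c)}-\eta\ge\alpha^*(\rho)-\eta.$$
Otherwise, $\rho+c\le M<\mu(c)$, and thus $\mu(c)=1+\ell(c)$. In this case, an initial solution $P$ with $\operatorname{rob}(P)=1$ satisfies
$$\frac{f(P)}M\ge\frac1{\mu(c)}=1-\frac{\ell(c)}{\mu(c)}\ge\alpha^*(\rho).$$

For necessity, let $(\alpha,\rho)$ be attainable. As $\alpha^*(0)=1$, we may assume $\rho>0$. Let $0<\rho'<\rho$, and consider Example 1 for $\rho'$, with $w=1$ and the minimizer $c$ from Lemma 5. For $\eta<\rho-\rho'$ and large $k$, the initial solution from Definition 6 violates the first alternative in (11). Hence,
$$\alpha-\eta\le\frac{\mu(c)-\ell(c)}{\mu(c)-1/k},$$
where $\ell$ and $\mu$ refer to $\rho'$. Letting $k\to\infty$, $\eta\to0$ and $\rho'\to\rho$, in this order, gives $\alpha\le\alpha^*(\rho)$. □

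Solving $\alpha^*(\rho)=\rho$ and evaluating $\alpha^*(1)$ gives two special cases.

**Corollary 2.** *The pair $(\rho,\rho)$ is attainable if and only if $\rho\le\frac{\sqrt{17}-1}4$. The pair $(\alpha,1)$ is attainable if and only if $\alpha\le\frac12$.*

## 5. Conclusion.

Although a nominally optimal set may have almost no robust value, giving up an $\varepsilon$-fraction of its value buys about a $2\sqrt\varepsilon$-fraction of the robust optimum. This holds for any number of deletions, and the exchange can be computed in polynomial time. For $w=o(k)$, we determined the entire trade-off. We also determined its counterpart for deterministic polynomial-time algorithms for losses of up to $V/4$.

Two questions remain open. When $w$ is proportional to $k$, we know the leading term $2\lambda$, but only that the second-order term lies between $-3\lambda^2$ and $-\lambda^2$. When $w=o(k)$, we do not know where randomized polynomial-time algorithms lie between $2\lambda-2\lambda^2$ and $2\lambda-\lambda^2$.

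## A. Appendix: Proof of Lemma 5.

*Proof.* Let $u:=1-\rho$ and $\lambda:=1-\sqrt u$. By (12), the function $\ell$ is strictly concave on $[0,\rho]$, with $\ell'(c)=1-\frac u{(1-c)^2}$ and maximum $\ell(\lambda)=\lambda^2$.

We maximize $\Lambda:=\ell/\mu$. For $c\le\frac12$, we have $\Lambda=\frac\ell{1+\ell}$, which increases with $\ell$. For $c\ge\frac12$, we have $\Lambda(c)=\frac{\ell(c)}{\rho+c}$, whose derivative has the sign of
$$\kappa(c):=(\rho+c)\ell'(c)-\ell(c)=2\rho-1+\frac{2u}{1-c}-\frac{(1+\rho)u}{(1-c)^2}.$$
The function $\kappa$ is decreasing because $\ell$ is concave, and $\kappa(\frac12)=4\rho^2-2\rho-1$.

**Case 1:** Assume $\rho\le\frac{1+\sqrt5}4$. Then, $\Lambda$ is nonincreasing on the possibly empty interval $[\frac12,\rho]$, so its maximum is attained at $c=\min\{\lambda,\frac12\}$. For $\rho\le\frac34$, this is $c=\lambda$, and $1-\Lambda(c)=\frac1{1+\lambda^2}$. For $\rho\ge\frac34$, this is $c=\frac12$, and $\ell(\frac12)=\rho-\frac12$ gives $1-\Lambda(c)=\frac2{1+2\rho}$.

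**Case 2:** Assume $\rho>\frac{1+\sqrt5}4$. Then, $\Lambda$ increases on $[0,\frac12]$, and $\kappa(\frac12)>0>\kappa(\rho)$. Thus, the maximum is attained at the zero $c\in(\frac12,\rho)$ of $\kappa$. There, $1-\Lambda(c)=1-\ell'(c)=r^2$ with $r:=\frac{\sqrt u}{1-c}$. The equation $\kappa(c)=0$ reads
$$(1+\rho)r^2-2\sqrt u\,r-(2\rho-1)=0,$$
and its positive root is $r=\frac{\sqrt u+\sqrt2\rho}{1+\rho}$. □

## B. Appendix: Upper bound for deterministic algorithms.

*Proof of Theorem 2.* We may assume $\eta\le1$. Let $\xi:=\eta/5$, let $m$ be a sufficiently large integer, and set $k:=m^3$ and $w:=m^2-m$. In particular, $w\le\gamma k$ and $\frac2m\le\xi$. Let $I$ be the disjoint union of sets $A$, $B$, $C$ with $|A|=m^2$, $|B|=2k$ and $|C|=k$. Define
$$\omega(Z):=\frac{2|Z\cap A|}m+\frac{|Z\cap B|}k,\qquad f_0(Z):=\min\{4,\omega(Z)\}+\frac{\lambda|Z\cap C|}k.$$
An initial solution with $i$ elements outside $C$ has value at most $\min\{4,\frac{2i}m\}+\lambda\frac{k-i}k$, which is largest for $i=2m$. Hence, a set $N$ consisting of $2m$ elements of $A$ and $k-2m$ elements of $C$ is nominally optimal.

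Run $\mathcal A$ on $f_0$, $N$ and
$$\Delta:=\frac{\lambda^2(1+2\xi)}{1-\lambda}.$$
Let $S$ be its output, and let $s:=|S\cap B|/k$. From $f_0(N)-\Delta\le f_0(S)\le4+\lambda(1-s)$, we obtain
$$s\le\frac\Delta\lambda+\xi\le\frac\lambda{1-\lambda}+3\xi.\tag{13}$$

*Step 1: A function that $\mathcal A$ cannot distinguish from $f_0$.* For $X\subseteq A$ with $|X|=m$, let $E:=X\cup(S\cap B)$ and
$$f_X(Z):=\min\big\{4,\ \omega(Z\setminus E)+\min\{s+\xi,\ \omega(Z\cap E)\}\big\}+\frac{\lambda|Z\cap C|}k.$$
Sums and truncations preserve monotone submodularity, so $f_X$ is normalized, monotone increasing and submodular. Moreover, $f_X\le f_0$.

We have $f_X(Z)=f_0(Z)$ if $|Z\cap A|\ge3m$, because then $\omega(Z\setminus E)\ge4$. The same holds if $|Z\cap X|\le\xi m/2$, because then $\omega(Z\cap E)\le s+\xi$. Let $t:=\lceil\xi m/2\rceil$. For fixed $Z$ and uniformly random $X$, it follows that
$$\Pr[f_X(Z)\ne f_0(Z)]\le\binom{3m}t\,m^{-t}\le\frac{3^t}{t!}.$$
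This bound decreases faster than any inverse polynomial in $m$. Hence, for some $X$, the functions $f_X$ and $f_0$ agree on $N$ and on all sets queried by $\mathcal A$. Fix such an $X$ and let $f:=f_X$. Then, $N$ is nominally optimal for $f$, and $\mathcal A$ returns $S$ on $f$.

*Step 2: The robust values.* Consider the initial solution consisting of $A$ and $k-m^2$ elements of $B\setminus S$. Every deletion set leaves at least $m$ elements of $A$, which contribute at least $\min\{2,s+\xi\}=s+\xi$. It also leaves at least $k-2m^2$ of the chosen elements of $B\setminus S$. Thus,
$$V\ge s+\xi+1-\tfrac2m\ge1+s.$$

Now, consider the deletion set $D:=A\setminus X$. The elements of $E$ together contribute at most $s+\xi$, and every other element of $I\setminus D$ contributes at most $\frac1k$. Since $S\setminus D\subseteq E\cup C$, we obtain
$$V\le1+s+\xi\qquad\text{and}\qquad\operatorname{rob}(S)\le s+\xi+\lambda(1-s)+\tfrac wk\le s+\lambda(1-s)+2\xi.$$
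By (13), we have $\lambda^2V\le\lambda^2(1+2\xi)+\lambda\Delta=\Delta$, as required.

The function $s\mapsto\frac{s+\lambda(1-s)}{1+s}$ has derivative $\frac{1-2\lambda}{(1+s)^2}\in[0,1]$ and takes the value $2\lambda-2\lambda^2$ at $s=\frac\lambda{1-\lambda}$. Therefore, (13) gives
$$\frac{\operatorname{rob}(S)}V\le\frac{s+\lambda(1-s)}{1+s}+2\xi\le2\lambda-2\lambda^2+5\xi=2\lambda-2\lambda^2+\eta.\qquad\square$$
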